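# Finding Real-Valued Shortest Paths for Worst-Case Costs on Almost Every Ordering of the Edge Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the classical average-case model for shortest paths, an adversary chooses the costs leaving each vertex, and these are then attached to the edges at random. We let the adversary move last. Only the order of each edge list is random. The order is given to the algorithm, and the costs are arbitrary reals that are nondecreasing along each list.

For every $n$-vertex directed graph and all but a $2^{-n}$ fraction of the orderings, a Monte Carlo algorithm computes all-pairs distances for *all* such costs in $\tilde O(n^{(3+\omega)/2})=O(n^{2.686})$ time. For the complete graph and all but an $n^{-10}$ fraction of the orderings, a deterministic algorithm takes $O(n^2\log^2 n)$ time. On these orderings, after $O(n^2)$ preprocessing, a Bellman-Ford pass on any label vector takes $O(n\log^2 n)$ time. We prove a matching single-source lower bound in a list-probe model. In the classical endpoint-independent model with real costs, we solve the all-pairs problem in $O(n^2\log n)$ expected time, the bound that Kolliopoulos and Stein gave for one source.

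## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ vertices and real edge costs $c$. The all-pairs shortest path problem (APSP) asks for the distance between every two vertices, or for a report that a negative cycle exists. The single-source problem (SSSP) fixes the first vertex.

Kolliopoulos and Stein [KS95] gave an $O(n^2\log n)$ expected time algorithm for SSSP with real costs. Their plan was to sort the edge lists once and then perform each Bellman-Ford pass while reading few edges. They used Bloniarz's *endpoint-independent* model [B83], in which the graph is complete and the costs leaving each vertex are arbitrary but randomly permuted. Their stated goal was broader: arbitrary topology, and ultimately worst-case costs. We show that both are possible, for all pairs, provided that the *order* of the lists is typical.

An *ordering* $\sigma$ of $G$ arranges the outgoing edges of each vertex in a list. The *rank* of an edge is its position in that list. A cost function *respects* $\sigma$ if it is nondecreasing along every list. Our first two results have the form

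> for almost every $\sigma$, the algorithm is fast on **every** $c$ that respects $\sigma$.

The costs may be negative and may be chosen with full knowledge of $\sigma$. The ordering is part of the input. If the costs leaving each vertex are distinct, sorting recovers it.

*Arbitrary networks.* For every $G$ and all but a $2^{-n}$ fraction of its orderings, we solve APSP in $\tilde O(n^{(3+\omega)/2})$ time with high probability (Theorem 2.1). Here $\omega$ is the exponent of matrix multiplication. This matches the bound of Abboud et al. [AFJVX25] for costs on the vertices. That problem is a special case of ours, since costs that depend only on the tail respect every ordering. The result also covers every directed graph whose edge costs are drawn independently from one arbitrary distribution.

*Complete networks.* For all but an $n^{-10}$ fraction of the orderings of the complete graph, we perform a pass on any label vector in $O(n\log^2n)$ time, after $O(n^2)$ preprocessing. APSP, the hop-bounded distances from a source, and the minimum cycle mean then take $O(n^2\log^2 n)$ deterministic time (Theorem 2.2). The label vectors of Bellman-Ford depend on the endpoints being scanned. The proof sketch in [KS95] does not discuss this dependence, and a bound valid for every vector makes it harmless.

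*The classical model.* On endpoint-independent networks with real costs, our algorithm solves APSP in $O(n^2\log n)$ expected time (Theorem 2.3).

*A lower bound.* When the costs are chosen after the ordering, an algorithm that learns the lists by probing them needs $\Omega(n\log^2 n)$ probes for one source (Theorem 3.1). So the extra logarithm is necessary in that model.

These are not worst-case bounds over all networks, since a given network may have an exceptional ordering. On such a network our algorithms remain correct but may be slow.

**Previous and Related Work.** Fineman [F24] first improved on the Bellman-Ford bound for real costs in the worst case, and SSSP is now solvable in $|E|^{1+o(1)}$ time [HLLZ26]. These algorithms do not give hop-bounded distances, whose complexity is tied to that of APSP [KP23]. For APSP with real costs, the best worst-case bound we know of is $O(n^{2.993})$ [BZ26], which follows the recent subcubic algorithm of Alman and Vassilevska Williams. Abboud et al. obtain $\tilde O(d\,n^{(3+\omega)/2})$ when each vertex has at most $d$ distinct outgoing costs. We allow $n-1$ distinct costs.

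For nonnegative endpoint-independent costs, Spira [S73] solved APSP in $O(n^2\log^2n)$ expected time, and Moffat and Takaoka [MT87] in $O(n^2\log n)$; see also [MP97]. Time $O(n^2)$ is known for uniform or exponential costs [PSSZ13, WZ15]. Cooper et al. [CFMP00] allow negative costs that arise from special random costs by adding vertex potentials. McAuley and Caetano [MC09] multiply matrices over $(\min,+)$ in $O(n^{2.5})$ expected time when the orders in the two factors are independent.

All of these analyses use randomness that our adversary can remove. For example, fix a vertex $t$. In each list, give cost 0 to the edges preceding the edge into $t$, and cost 1 to the rest. Spira's algorithm then typically reads half of all the edges before it reaches $t$. Even in the classical model, the Moffat-Takaoka bound does not extend to negative costs by reweighting, because reweighting destroys endpoint independence.

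We borrow several tools. The pivot hierarchy and the blocked matrix products of Section 2.2 come from [AFJVX25], and go back to [Z02, M91]. The proof of Lemma 2.2 is the double-sampling argument for $\varepsilon$-nets [HW87]. Backward scans with request lists are due to Wilson and Zwick [WZ15]. Karp [K80] used surrogate lower bounds in a priority queue for the random assignment problem. Che and Tercieux [CT18] used the absence of large empty rectangles in random graphs to control all efficient allocations in a random market. Our contribution is a reduction of a pass to queries of a purely ordinal kind. These queries are so few that a typical ordering is good for all of them at once.

Section 2 presents the algorithms, Section 3 the lower bound, and Section 4 some open problems.

## 2 The Algorithms

Section 2.1 reduces a pass to $O(\log n)$ reporting queries. Sections 2.2 and 2.3 answer these queries on arbitrary and on complete networks. Section 2.4 sharpens the analysis for the classical model.

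Graphs have no loops or parallel edges, and $n$ is sufficiently large. Costs can be added, subtracted and compared in unit time. Logarithms written $\log$ are binary, and $\tilde O$ hides powers of $\log n$. We take $\omega$ to be any exponent for which matrix multiplication takes $O(n^\omega)$ time; one may take $\omega=2.3714$ [ADV+25].

### 2.1 Skeleton of a pass

For a label vector $x:V\to\mathbb R\cup\{\infty\}$, define the *forward* and *backward products*
$$y(v)=\min_{(u,v)\in E}\{x(u)+c(u,v)\},\qquad z(u)=\min_{(u,v)\in E}\{c(u,v)+x(v)\}.$$
A forward *pass* replaces $x$ by $\min(x,y)$, and a backward pass replaces it by $\min(x,z)$.

Let $K=\lceil\log n\rceil$. The edges of rank at most $K$ are *leading*. The *scales* are the numbers $k=K,2K,4K,\ldots$ less than $n-1$. The *band* $E_k$ consists of the edges with rank in $(k,2k]$. Every edge is leading or lies in exactly one band.

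Let $f_k(u)$ be the cost of the $k$-th edge of $u$, or $\infty$ if there is none. Since $c$ respects $\sigma$,
$$c(u,v)\le f_k(u)\ \text{ if }(u,v)\text{ has rank}\le k,\qquad c(u,v)\ge f_k(u)\ \text{ otherwise.}\tag{1}$$

For maps $a,b$ from $V$ to a linearly ordered set, define the *threshold set*
$$\Gamma(a,b)=\{(u,v)\in E: a(u)<b(v)\}.$$
It is *$k$-clean* if it contains no edge of rank at most $k$. The routine REPORT$(k,a,b)$, implemented later, returns $E_k\cap\Gamma(a,b)$.

```
procedure PRODUCT(x)
    for all v do y(v) := min{x(u) + c(u,v) : (u,v) is leading};
    for each scale k, in increasing order, do
        L := REPORT(k, x + f_k, y);
        for all (u,v) in L do y(v) := min{y(v), x(u) + c(u,v)};
    return y;
```
Figure 1: The forward product.

**Lemma 2.1** *Either product can be computed with one call to* REPORT *per scale, each on a $k$-clean threshold set. The remaining work is $O(n\log n)$ plus the number of reported edges.*

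*Proof.* We claim that when scale $k$ begins, $y$ is the forward product over the edges of rank at most $k$. This holds for $k=K$. Suppose it holds for $k$. By (1), an edge $(u,v)$ of rank at most $k$ has
$$y(v)\le x(u)+c(u,v)\le x(u)+f_k(u),$$
so the threshold set is $k$-clean. An unreported edge of $E_k$ has
$$x(u)+c(u,v)\ge x(u)+f_k(u)\ge y(v),$$
so it cannot improve $y(v)$. This proves the claim for $2k$.

For the backward product, let $z$ be the product over ranks at most $k$. Report the edges of $E_k$ with $f_k(u)+x(v)<z(u)$. This is the threshold condition with $b=-x$ and $a=f_k-z$, where $a(u)=+\infty$ whenever $f_k(u)=\infty$. The same two inequalities apply. ■

### 2.2 An implementation for arbitrary networks

Put $M=2n\log(2n)+2n$. Call $\sigma$ *mixed* if, for every scale $k$, every $k$-clean threshold set contains fewer than $M$ edges of $E_k$. This property does not mention costs.

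**Lemma 2.2** *For every $G$, all but a $2^{-n}$ fraction of the orderings are mixed.*

*Proof.* A threshold set is determined by the relative order of $2n$ values, so there are at most $(2n)^{2n}$ of them. Fix one set $\Gamma$ and a scale $k$, and choose $\sigma$ uniformly.

Condition on the unordered sets $P_u$ of edges leaving $u$ with rank at most $2k$. Put $g_u=|\Gamma\cap P_u|$. A violation requires that $\sum_u g_u\ge M$ and that all these edges have rank above $k$. The order within each $P_u$ is uniform, and at most half of its positions exceed $k$. So the $g_u$ edges all have rank above $k$ with probability at most $2^{-g_u}$.

The lists are independent, so a violation has probability at most $2^{-M}$. Summing over $\Gamma$ and $k$ gives at most $n(2n)^{2n}2^{-M}\le2^{-n}$. ■

Let $\mathrm{MM}(r)\ge rn+n^2$ be the time to multiply an $r\times n$ and an $n\times n$ zero-one matrix over the integers.

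**Lemma 2.3** *Let $\sigma$ be mixed and let $1\le\Delta\le n$ be an integer. The forward or backward products of any $q$ vectors can be computed in $\tilde O(\mathrm{MM}(q\Delta)+qn^2/\Delta)$ time.*

*Proof.* Run the $q$ computations together, one scale at a time. For each call REPORT$(k,a,b)$, sort $V$ by $a$ and cut it into at most $\Delta$ blocks of at most $\lceil n/\Delta\rceil$ consecutive vertices. Multiply the matrix of all the block indicators by the adjacency matrix of $E_k$. The result tells us, for each block and each $v$, whether $E_k$ has an edge from that block to $v$.

For a given call and a given $v$, visit the blocks in order. If all values of $a$ in a block are below $b(v)$, scan it only if it has an edge to $v$. Such a scan reports at least one edge. Also scan the first block that contains a value at least $b(v)$, and then stop.

This finds all of $E_k\cap\Gamma(a,b)$. By Lemma 2.1 and the definition of mixed, a call scans at most $n+M$ blocks. It therefore takes $O(n\Delta+Mn/\Delta)$ time apart from the matrix product. ■

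We now insert Lemma 2.3 into the pivot scheme of [AFJVX25].

**Theorem 2.1** *There is a randomized algorithm with the following property. For every $G$, every mixed ordering $\sigma$, and every real cost function respecting $\sigma$, it solves APSP in $\tilde O(n^{(3+\omega)/2})$ time. Distances that it outputs are always correct. It wrongly reports a negative cycle with probability at most $n^{-2}$.*

*Proof.* Let $H=2^L$ with $H^3\le n$, and put $\Delta=H^3$. For $0\le\ell\le L$, let $S_\ell$ be a uniformly random set of $\lceil n/2^\ell\rceil$ vertices, and let $h_\ell=\lceil6\cdot2^\ell\ln n\rceil$. Thus $S_0=V$. Put $S_{L+1}=S_L$ and $h_{L+1}=h_L$. The algorithm has three steps.

1. Run $h_L$ forward passes from each vertex of $S_L$. Apply the Floyd-Warshall algorithm to the resulting $S_L\times S_L$ matrix.
2. For $\ell=L,\ldots,0$, do the following for all $s\in S_\ell$ in one batch. Start with label 0 at $s$, the computed distance from $s$ at each other vertex of $S_{\ell+1}$, and $\infty$ elsewhere. Run $h_{\ell+1}$ forward passes. Compute the distances *to* $S_\ell$ symmetrically, with backward passes.
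3. Apply one more forward pass to the $n$ vectors obtained for $\ell=0$. If nothing changes and each source has label 0, output them. Otherwise report a negative cycle.

The starting values in Step 2 come from Step 1 when $\ell=L$. Otherwise they come from the computation in the opposite direction at level $\ell+1$.

Suppose there is no negative cycle. Fix a simple shortest path for each pair that is joined by a path. A given set of $h_\ell$ vertices misses $S_\ell$ with probability at most $n^{-6}$. So with probability at least $1-n^{-2}$, for every $\ell$, every $h_\ell$ consecutive vertices of every fixed path meet $S_\ell$.

In this event Step 1 finds the distances within $S_L$, because consecutive vertices of $S_L$ on a fixed path are at most $h_L$ edges apart. In Step 2, the last vertex of $S_{\ell+1}\cup\{s\}$ on the fixed path from $s$ to $v$ lies within $h_{\ell+1}$ edges of $v$. The backward case is symmetric. By induction all computed distances are correct, and Step 3 outputs them.

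On any input, each finite label is the cost of a walk. If the test in Step 3 succeeds, each label is also at most the cost of every walk with the same endpoints. The labels are then the distances, and there is no negative cycle.

Level $\ell$ uses $O(2^\ell\log n)$ batches of $\lceil n/2^\ell\rceil$ products. Each matrix product in such a batch splits into $O(H/2^\ell)$ products with $nH^2$ rows. Floyd-Warshall takes $O(n^3/H^3)$ time. By Lemma 2.3, the total is
$$\tilde O\big(H\cdot\mathrm{MM}(nH^2)+n^3/H^3\big).\tag{2}$$
Now use $\mathrm{MM}(nH^2)=O(H^2n^\omega)$ and take $H=\Theta(n^{(3-\omega)/6})$. ■

Expression (2) is the same one that arises for vertex costs. With rectangular matrix multiplication it is $\tilde O(n^{2.667})$ [AFJVX25, Theorem 1.2].

Suppose that each vertex of an arbitrary graph independently permutes a fixed list of costs among its outgoing edges. Sorting with random tie-breaking then yields a uniform ordering. So Theorem 2.1 applies with probability at least $1-2^{-n}$. This includes independent, identically distributed costs.

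### 2.3 An implementation for complete networks

From now on $G$ is complete. In $O(n^2)$ time we list, for every $v$ and $k$, the edges of $E_k$ entering $v$. Put $r_k=\lceil16(n/k)\ln k\rceil$, so that $kr_k=O(n\log n)$. Call $\sigma$ *expanding* if for every scale $k$:

(i) for all sets $U,T$ of $r_k$ vertices each, some edge of rank at most $k$ goes from $U$ to $T$;

(ii) at most $12k$ edges of rank at most $2k$ enter any one vertex.

**Lemma 2.4** *All but an $n^{-10}$ fraction of the orderings are expanding.*

*Proof.* Write $r=r_k$. Since $(\ln k)/k$ decreases for $k\ge3$, we have $r\ge16\ln n$. Condition (i) is vacuous if $r>n$.

Otherwise fix $U$ and $T$. Each $u\in U$ has at least $r-1\ge r/2$ edges into $T$. Its first $k$ edges avoid them with probability at most $e^{-kr/(2n)}$. So the pair violates (i) with probability at most $e^{-kr^2/(2n)}\le k^{-8r}$. There are at most $(en/r)^{2r}\le k^{4r}$ pairs. Hence (i) fails at scale $k$ with probability at most $k^{-4r}\le n^{-64}$.

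The count in (ii) is binomial with mean at most $2k$. It reaches $12k$ with probability at most $(e/6)^{12k}\le n^{-12}$. Sum over all vertices and scales. ■

**Lemma 2.5** *Let $\sigma$ be expanding and let $\Gamma(a,b)$ be $k$-clean. In $O(n)$ time one can find sets $U,T$ of at most $r_k$ vertices each, such that $a(u)<b(v)$ implies $u\in U$ or $v\in T$.*

*Proof.* If $r_k\ge n$, take $T=V$ and $U=\emptyset$. Otherwise use linear-time selection to find a set $T$ of $r_k$ vertices with the largest values of $b$. Let $\tau$ be the least of these values, and let $U=\{u:a(u)<\tau\}$.

Every edge from $U$ to $T$ lies in $\Gamma(a,b)$, and so has rank above $k$. By (i), $|U|<r_k$. If $u\notin U$ and $a(u)<b(v)$, then $b(v)>\tau$, so $v\in T$. ■

To implement REPORT, scan the edges of $E_k$ that leave $U$ or enter $T$. By (ii) this takes $O(n+kr_k)$ time. *Every product therefore takes $O(n\log^2n)$ time.*

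For APSP we need the same bound for a whole shortest path computation. The cover in Lemma 2.5 then depends on distances that are not yet known, so we find a substitute as the search proceeds.

**Removing ties.** For the rest of Section 2, replace each cost by the pair $(c(e),\mathrm{rank}(e))$. Pairs are added componentwise and compared lexicographically. This creates no negative cycle, and the first components of the new distances are the old distances. The lists are now strictly increasing, so $c(u,v)>f_k(u)$ for all $(u,v)\in E_k$.

**The search.** For $R\subseteq V$, let $G_R$ keep only the edges whose tails are in $R$. A vector $p$ is a *potential* for $G_R$ if $c(u,v)+p(u)-p(v)\ge0$ on all its edges. Given such a $p$ and finite initial labels $x$, we wish to compute
$$d^*(v)=\min_u\{x(u)+\mathrm{dist}_{G_R}(u,v)\}.$$
Relaxing $(u,v)$ means setting $d(v):=\min\{d(v),d(u)+c(u,v)\}$. In Figure 2, a minimum over an empty set is $\infty$.

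```
procedure SEARCH(R, x, p)
    d := x;  all vertices are unsettled;
    for each scale k do A_k := empty, B_k := V;
    while some vertex is unsettled do
        kappa  := min{d(w) - p(w) : w unsettled};
        lambda := min{d(u) + f_k(u) - p(v) : k a scale, u in A_k, v in B_k};
        if lambda < kappa then                  // an opening at scale k
            let k, u, v attain lambda;
            delete u from A_k and v from B_k;
            relax the edges of E_k leaving u;
            for each (w,v) in E_k with w in R do
                if w is settled then relax (w,v)
                else add (w,v) to the requests of w;
        else
            settle a vertex w attaining kappa;
            delete w from every B_k;
            if w is in R then
                relax its leading edges and its requests;
                insert w into every A_k;
    return d;
```
Figure 2: Dijkstra's algorithm with lazily opened bands.

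**Lemma 2.6** *For every ordering,* SEARCH *returns $d^*$ in $O(n^2)$ time. The pairs $(u,v)$ opened at scale $k$ have distinct $u$'s and distinct $v$'s, and satisfy*
$$u\in R,\qquad d^*(u)+f_k(u)<d^*(v).\tag{3}$$
*If (ii) holds and there are $m_k$ openings at scale $k$, the time is $O(n\log n+\sum_kkm_k)$. If $\sigma$ is expanding, this is $O(n\log^2n)$.*

*Proof.* Labels never fall below $d^*$. The procedure also maintains the following invariant. An unrelaxed edge $(u,w)$ from a settled $u\in R$ to an unsettled $w$ lies in a band $E_k$ with $u\in A_k$ and $w\in B_k$. Indeed, leading edges are relaxed when $u$ is settled. Deleting $u$ from $A_k$ relaxes the edge. Deleting the unsettled $w$ from $B_k$ either relaxes it or requests it.

Assume inductively that settled labels are correct. Let $v$ be unsettled, and let $w$ be the first unsettled vertex on a path attaining $d^*(v)$. Since $p$ is a potential,
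$$d^*(v)-p(v)\ge d^*(w)-p(w).$$
If $w$ begins the path, or the path edge into $w$ has been relaxed, then $d(w)=d^*(w)$ and the right side is at least $\kappa$. Otherwise the invariant applies to that edge $(u,w)$, and the right side equals
$$d(u)+c(u,w)-p(w)>d(u)+f_k(u)-p(w)\ge\lambda.$$
Thus every unsettled $v$ satisfies
$$d^*(v)-p(v)\ge\kappa\quad\text{or}\quad d^*(v)-p(v)>\lambda.$$

If $\kappa\le\lambda$, it follows that the vertex being settled has its correct label. If $\lambda<\kappa$, the opened pair has $d^*(v)-p(v)>\lambda=d^*(u)+f_k(u)-p(v)$, which is (3). A vertex enters each $A_k$ and each $B_k$ at most once, which gives distinctness.

Keep the unsettled vertices in a Fibonacci heap [FT87] with keys $d-p$. Keep each $A_k$ in a Fibonacci heap with keys $d+f_k$. Keep each $B_k$ in a doubly linked list sorted by $p$. An iteration then takes $O(\log n)$ amortized time, plus $O(1)$ for each edge it handles.

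There are $n+\sum_km_k=O(n\log n)$ iterations, and each edge is handled $O(1)$ times. This gives the bound $O(n^2)$. Under (ii), an opening at scale $k\ge\log n$ costs $O(k)$, including the requests it creates. There are $nK$ leading edges. This gives the second bound.

Finally, let $a=d^*+f_k$ on $R$ and $a=\infty$ elsewhere. Since $d^*(v)\le d^*(u)+c(u,v)$ on $G_R$, (1) shows that $\Gamma(a,d^*)$ is $k$-clean. If $\sigma$ is expanding, then (3), distinctness and Lemma 2.5 give $m_k\le2r_k$. ■

**Finding a potential.** Number the vertices $v_1,\ldots,v_n$ and put $R_i=\{v_1,\ldots,v_i\}$. When $G_{R_i}$ has no negative cycle, let $p_i(v)$ be the least cost of a path in it that ends at $v$, allowing the empty path. Then $p_i$ is a potential for $G_{R_i}$, and $p_0=0$.

Given $p_{i-1}$, start from $x=p_{i-1}$, relax all edges leaving $v_i$, and compute $d=\mathrm{SEARCH}(R_{i-1},x,p_{i-1})$. There are two cases.

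- Suppose $d(v_i)<p_{i-1}(v_i)$. Since $p_{i-1}$ is a potential for $G_{R_{i-1}}$, the improvement must originate in one of the edges just relaxed. So there is a negative closed walk through $v_i$, and we stop.
- Otherwise $d$ satisfies the inequalities for the edges leaving $v_i$ as well, so it is a potential for $G_{R_i}$. Also $d\le0$, and each $d(v)$ is the cost of a walk ending at $v$. Hence $d=p_i$.

Once $p_n$ is known, the distances from $s$ are $\mathrm{SEARCH}(V,x,p_n)$, where $x(s)=0$ and $x(v)=c(s,v)$ otherwise. We call this sequence of at most $2n$ searches FAST_APSP.

**Theorem 2.2** *Let $\sigma$ be an expanding ordering of the complete graph. After $O(n^2)$ preprocessing of $\sigma$, the following deterministic bounds hold for every real cost function respecting $\sigma$.*

*(a) The forward or backward product of any vector takes $O(n\log^2n)$ time.*

*(b) The least costs of walks with at most $h$ edges from a given source, for all $h\le n$, take $O(n^2\log^2n)$ time. So does the minimum cycle mean.*

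*(c) FAST_APSP solves APSP in $O(n^2\log^2n)$ time.*

*(d) If (c) finds no negative cycle, then for any $X\subset V$ and $s\notin X$, the distances from $s$ in $G-X$ take $O(n\log^2n)$ further time.*

*Proof.* Part (a) was shown after Lemma 2.5. The hop-bounded distances come from $n$ passes. Karp's algorithm [K78] obtains the minimum cycle mean from $n$ products and $O(n^2)$ arithmetic operations. Part (c) follows from Lemma 2.6. For (d), run the search from $s$ with $R=V\setminus X$ and the same potential $p_n$. ■

Kolliopoulos and Stein also proved that a relaxation sequence fixed in advance needs $\Omega(n^3)$ steps on dense networks; see also [E23]. On expanding orderings this bound disappears if edges are named by tail and rank.

**Corollary 2.1** *There is a sequence of $O(n^2\log^3n)$ instructions "relax the $j$-th edge of $u$", depending only on $n$, that solves SSSP for every expanding $\sigma$, every source, and all costs that respect $\sigma$ and have no negative cycle.*

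*Proof.* Take a shortest path from the source under the tie-broken costs, and let $d$ be the distance vector. The edges of the path in $E_k$ lie in the $k$-clean set $\Gamma(d+f_k,d)$. They have distinct tails and distinct heads, so by Lemma 2.5 there are at most $2r_k$ of them. The ranks along the path therefore sum to at most
$$N=nK+\sum_k4kr_k=O(n\log^2n).$$
In round $i=1,\ldots,N$, relax every edge whose rank divides $i$. An edge of rank $j$ is relaxed within $j$ rounds after its tail is correct, so $N$ rounds suffice. They contain at most $\sum_{j<n}nN/j=O(n^2\log^3n)$ relaxations. ■

### 2.4 The endpoint-independent model

A distribution on complete networks is endpoint-independent if exchanging the costs of two edges with the same tail leaves it unchanged. Sort each list, breaking ties at random, and condition on the sorted values. The ordering $\sigma$ is then uniform. The $j$-th edge of $u$ has a fixed tie-broken cost $\gamma_u(j)$, which is strictly increasing in $j$.

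With negative costs, vertices are not settled in order of distance, so the usual coupon-collector argument is unavailable. We use a switching argument instead.

Fix a set $R$ and a vector $x_0$. Either $x_0$ is identically zero, or $R=V$ and $x_0$ is 0 at one source and $\infty$ elsewhere. When $G_R$ has no negative cycle, put
$$d(v)=\min_u\{x_0(u)+\mathrm{dist}_{G_R}(u,v)\},\qquad\theta(u)=\big|\{j:d(u)+\gamma_u(j)<\max_vd(v)\}\big|.$$

**Lemma 2.7** *At most an $n^{-3}$ fraction of the orderings have no negative cycle in $G_R$ and satisfy $\sum_{u\in R}\theta(u)>3n+10n\ln n$.*

*Proof.* Call such orderings bad. For each bad $\sigma$, fix a shortest path forest for $d$ and a vertex $t$ maximizing $d$. Let $w$ be the parent of $t$, if it has one. This divides the bad orderings into at most $n^2$ classes $(t,w)$. Fix one class.

For $u\in R\setminus\{t,w\}$, the edge $(u,t)$ has rank above $\theta(u)$, because $d(t)\le d(u)+c(u,t)$. Let $I_u$ be the set of positions up to $\theta(u)$ in the list of $u$ that do not hold forest edges. Then $\sum_u|I_u|\ge10n\ln n$.

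A *switching* chooses a subset $Z$ of these vertices. For each $u\in Z$, it exchanges $(u,t)$ with the edge in some position of $I_u$. Give the switching weight $n^{-|Z|}$. The switchings from $\sigma$ have total weight
$$\prod_u\big(1+|I_u|/n\big)\ge\exp\Big(\sum_u|I_u|/(2n)\Big)\ge n^5.$$

Let $\sigma'$ be the result of a switching. In its network $G_R$, delete every edge entering $t$ except $(w,t)$. No remaining edge has become cheaper, and all forest edges are present with their old costs. So this network yields the same vector $d$ from $x_0$.

Consequently $\sigma'$ and the class determine $d$, and hence $\theta$. They also determine $Z$, which consists of those $u\in R\setminus\{t,w\}$ for which $(u,t)$ now has rank at most $\theta(u)$. To recover $\sigma$ and the switching, it remains to specify the old rank of $(u,t)$ for each $u\in Z$. There are at most $n^{|Z|}$ choices.

So the switchings from our class that arrive at $\sigma'$ have total weight at most 1. The class thus contains at most an $n^{-5}$ fraction of all orderings. ■

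**Theorem 2.3** *On every endpoint-independent distribution with real costs, sorting with random tie-breaking followed by FAST_APSP solves APSP in $O(n^2\log n)$ expected time.*

*Proof.* Sorting takes $O(n^2\log n)$ time. At most one search detects a negative cycle, and it takes $O(n^2)$ time.

Every other search returns one of $2n$ vectors covered by Lemma 2.7. It returns either $p_i$, for which we take $R=R_i$ and $x_0=0$, or the distances from a source. By (3), an opening of $(u,v)$ at scale $k$ implies $\theta(u)\ge k$. Since the scales double,
$$\sum_kkm_k\le2\sum_{u\in R}\theta(u).$$
By Lemmata 2.4, 2.6 and 2.7, each of these searches takes $O(n\log n)$ time, except with probability $O(n^{-3})$. It always takes $O(n^2)$ time. ■

## 3 A Lower Bound

We now show that choosing the costs after the ordering does cost a logarithmic factor. A *list-probe algorithm* is given the source and all the sorted cost values for free. It learns the ordering of the complete graph through three kinds of probes:

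1. given $u$ and $j$, the head of the $j$-th edge of $u$;
2. given $u$ and $v$, the rank of $(u,v)$;
3. given $v$ and $j$, the set of all $u$ for which $(u,v)$ has rank $j$.

The algorithm is deterministic and must solve SSSP on every complete network with nonnegative costs. On an expanding ordering, SEARCH with $p=0$ makes $O(n\log^2n)$ probes. When the costs are fixed before the ordering, $O(n\log n)$ probes suffice in expectation [S73].

**Theorem 3.1** *Fix a source $s$. For all but an $o(1)$ fraction of the orderings $\sigma$, there is a nonnegative cost function respecting $\sigma$ on which every list-probe algorithm makes $\Omega(n\log^2n)$ probes.*

*Proof.* Let $L=\lfloor(\log n)/8\rfloor$. For $1\le i\le L$, put
$$k_i=2^i\lceil n^{1/8}\rceil,\qquad t_i=\Big\lfloor\frac{n\ln n}{32k_i}\Big\rfloor.$$
Then $k_L/t_L=o(1)$ and $\sum_it_i\le n^{7/8}\ln n$.

Condition on the list of $s$. Let $T_i$ be the heads of its last $t_i$ edges, and let $P$ be the heads of its first $\lceil n^{0.95}\rceil$ edges. The sets $T_i$ are nested and disjoint from $P$.

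The first $k_i$ edges of a vertex in $P$ avoid $T_i$ with probability at least
$$\big(1-t_i/(n-k_i)\big)^{k_i}\ge e^{-2t_ik_i/n}\ge n^{-1/16}.$$
By the Chernoff bound, with probability $1-o(1)$ there are at least $n^{0.88}$ such vertices for every $i$. We can therefore choose disjoint sets $U_i\subseteq P$, with $|U_i|=t_i$, whose first $k_i$ edges avoid $T_i$.

Also with probability $1-o(1)$, for every $z$ and $q$, fewer than 60 vertices $u\in P$ give $(u,z)$ rank $q$. Indeed, the failure probability is at most $n^2(|P|/(n-1))^{60}=O(1/n)$.

Let $\ell(v)$ be the largest $i$ with $v\in T_i$, or 0 if there is none. Set $c(s,v)=\ell(v)$. For $u\in U_i$, give the first $k_i$ edges of $u$ cost $i-\frac12$. Give all remaining edges cost $n$. These costs respect $\sigma$. Every edge into $v$ costs at least $\ell(v)$, so the distance from $s$ to $v$ is $\ell(v)$.

Consider a triple $(u,v,j)$ with $u\in U_i$, $v\in T_i$ and $k_i/2<j\le k_i$. Let $w$ be the head of the $j$-th edge of $u$, and let $J>k_i$ be the rank of $(u,v)$. Exchange these two edges in the list of $u$, keeping the sorted cost values fixed. The distance to $v$ drops to at most $i-\frac12<\ell(v)$. So some probe made on the original input must have its answer changed by this exchange. We say that the probe *detects* the triple.

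Give the triple weight $1/t_i$. The total weight of all triples is
$$\sum_it_ik_i/2=\Omega(n\log^2n).$$
It remains to show that one probe detects weight $O(1)$.

The vertex $u$ determines $i$. Once $u$ is fixed, fixing $j$ or $w$ leaves triples of total weight at most 1. Fixing $v$ or $J$ leaves weight at most $k_i/t_i\le1$. So a probe of either of the first two kinds detects weight at most 2.

A probe $(z,q)$ of the third kind detects the triple only if $(z,q)$ is one of $(v,j)$, $(w,j)$, $(v,J)$ and $(w,J)$.

- If it is $(v,j)$, then $j$ determines $i$ and only $u$ is free. The weight is at most 1.
- If it is $(w,j)$ or $(v,J)$, then $(u,z)$ has rank $q$. There are fewer than 60 choices of $u$, and each contributes at most 2.
- If it is $(w,J)$, then $u$ determines the triple, and $(u,z)$ has rank at most $k_L$. The weight is at most $60k_L/t_L=o(1)$.

Each probe thus detects weight $O(1)$, and the theorem follows. ■

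The theorem concerns one source and these probes. It is not a lower bound for APSP, where work can be shared between sources.

## 4 Conclusion and Open Problems

A typical order of the edge lists is enough to make shortest paths fast for every choice of real costs consistent with it. On arbitrary graphs it brings APSP down to the bound of [AFJVX25] for vertex costs. On complete graphs it gives nearly quadratic time for APSP and nearly linear time for each Bellman-Ford pass.

Three questions remain. First, is there a black-box reduction from APSP on mixed orderings to APSP with vertex costs? Second, do the bounds survive if the adversary also reweights the edges by a hidden potential, as in [CFMP00], so that the typical ordering is no longer visible? Third, can the endpoint-independent bound be lowered from $O(n^2\log n)$ to $O(n^2)$, even for nonnegative costs?
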